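\documentclass[10pt,a4paper]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\Pk}{\mathrm{P}}
\newcommand{\Km}{K_{\mathrm{m}}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\Hone}{\textbf{H}\ref{hyp:C2}}

\title{On the ergodicity of the No U-Turn Sampler:\\ a short proof for every step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

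\begin{abstract}
Durmus, Gruffaz, Kailas, Saksman and Vihola proved that the No U-Turn Sampler (NUTS) with biased progressive sampling is irreducible, aperiodic and ergodic, and that compact sets are small. They assume a short integration time, or a real analytic potential whose Hessian vanishes at infinity, or a Gaussian target and a generic step size. We give a short proof of their theorem, including the invariance of the target. The proof uses none of these three conditions, so the conclusions hold for every twice continuously differentiable potential, every step size and every maximal tree depth.
\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) \cite{duane,neal} samples a density $\pi\propto e^{-U}$ on $\R^d$ by drawing a random momentum and following a discretized Hamiltonian trajectory. The No U-Turn Sampler (NUTS) of Hoffman and Gelman \cite{HG} chooses the length of this trajectory by doubling it until it begins to turn back. In the variant studied here, the next state is then picked by biased progressive sampling \cite{betancourt}, which favors the most recently added points.

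The first convergence theorem for this algorithm is the main result of Durmus, Gruffaz, Kailas, Saksman and Vihola \cite[Theorem 8]{DGKSV}. Its proof has to deal with two obstacles. The selected orbit is a discontinuous function of the initial condition, and the points of the orbit next to the initial one may have selection probability zero.

This paper gives a simpler proof, in three steps. First, we average over the random orbit. This yields a one-line formula for the selection probabilities, from which we read off reversibility and a lower bound that holds whatever the outcomes of the U-turn tests. Second, reversibility implies that every absorbing set is null or conull. This is the only global step, and it needs no continuity. Third, we exclude exceptional starting points by a local computation with one explicit momentum. The resulting statement, Theorem~\ref{thm:main}, contains that of \cite{DGKSV} and assumes only that $U$ is $\mathrm{C}^2$. Apart from calculus and measure theory, the only result we quote in its proof is the classical convergence theorem for irreducible aperiodic chains.

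\paragraph*{Outline}
Section~\ref{sec:hmc} recalls the leapfrog integrator and reviews earlier work. Section~\ref{sec:nuts} defines NUTS and carries out the first step. Section~\ref{sec:ergo} states the main theorem and the two remaining steps, all of which are proved in Appendix~\ref{app}.

\subsection{Notation}
We write $[a:b]=\{a,\dots,b\}\subset\Z$, and $|I|$ for the cardinality of $I\subset\Z$. Subsets of $\R^d$ are Borel, and balls are open and nonempty. The terms null, conull and almost every refer to the Lebesgue measure $\Leb$ unless another measure is named. The standard Gaussian density on $\R^d$ is $\rho$.

\section{Dynamic HMC algorithms}\label{sec:hmc}

\subsection{Hamiltonian Monte Carlo}

The following assumption is in force throughout.

\begin{assumption}\label{hyp:C2}
The target is a probability density $\pi\propto e^{-U}$ with $U\in\mathrm{C}^2(\R^d)$.
\end{assumption}

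Fix a step size $h>0$. The leapfrog map $\Phi:(q_0,p_0)\mapsto(q_1,p_1)$ is given by
\begin{equation}\label{eq:leapfrog}
q_1=q_0+hp_0-\tfrac{h^2}{2}\nabla U(q_0),\qquad
p_1=p_0-\tfrac h2\{\nabla U(q_0)+\nabla U(q_1)\}.
\end{equation}
It is a composition of three shears, hence a $\mathrm{C}^1$ diffeomorphism of $\R^{2d}$ preserving Lebesgue measure. Given $z=(q_0,p_0)$, we set, for $j\in\Z$ and finite $I\subset\Z$,
\[
(q_j,p_j)=\Phi^j(z),\qquad w_j=\pi(q_j)\rho(p_j)>0,\qquad w(I)=\sum_{j\in I}w_j .
\]
These are continuous functions of $z$. It follows from \eqref{eq:leapfrog} that
\begin{equation}\label{eq:verlet}
q_{j+1}+q_{j-1}=2q_j-h^2\nabla U(q_j).
\end{equation}

\subsection{Ergodicity of dynamic HMC}

The map $p_0\mapsto q_1$ is an affine bijection. A sampler that always selects $q_1$ with positive probability is therefore irreducible. This covers the Metropolis-adjusted Langevin algorithm \cite{RT} and HMC with a suitable random number of steps \cite{LBBG}. Gruffaz et al.\ \cite[Theorem 17]{GKGDT} follow this route for the multinomial variant of NUTS when $\nabla U$ is Lipschitz. The argument does not apply to HMC with a fixed number of steps greater than one, for which see \cite{DMS}, nor to biased progressive sampling. Mixing time bounds for NUTS are known for Gaussian targets \cite{BO,O,GKGDT} and, from warm starts and under further conditions, for strongly log-concave targets \cite{bala}.

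To our knowledge, the original proof is the only earlier proof of \cite[Theorem 8]{DGKSV}. It studies the index selection on each binary tree and shows that the stopping time is locally constant on a sufficiently large set. It rests on a nondegeneracy condition \cite[\textbf{H}5]{DGKSV}: for every $q_0$, the functions $p_0\mapsto p_a^\top(q_b-q_a)$, $a\ne b$, are nonzero on a dense set, and the maps $p_0\mapsto q_j$, $j\neq0$, are local homeomorphisms on a common ball. This condition is verified three times: by derivative bounds and a fixed point argument, by analytic continuation, and by a determinant computation. Our proof needs neither the condition nor the regularity of the stopping time.

Several of our ingredients have precedents. The symmetrization behind Lemma~\ref{lem:formula} is the usual one for biased progressive sampling; see \cite[Proposition 6]{DGKSV} and \cite{walnuts}, and see \cite{gist} for a general approach to the reversibility of NUTS. Joining two indices through a third is the idea of \cite[Proposition 7]{DGKSV}, of which we need only an easy case. The momentum forcing an immediate U-turn in Proposition~\ref{prop:local}\ref{it:a} comes from the proof of \cite[Theorem 13]{DGKSV}, where it serves to prove aperiodicity; here it also produces the small sets. That the index $1$ can be selected when the tree depth is fixed is visible in \cite[Proposition 2]{GKGDT}. Finally, the passage from local minorizations to compact sets is in the spirit of the theory of T-chains \cite[Chapter 6]{MT}.

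\section{NUTS and its invariance}\label{sec:nuts}

\subsection{The NUTS algorithm}

Fix a maximal depth $\Km\geq1$ and let $T=2^{\Km}$. A \emph{block} is a set of $2^k$ consecutive integers with $0\le k\le\Km$. If $|I|\ge2$, the block $I$ has two halves $I^-$ and $I^+$. Its \emph{sub-blocks} are the blocks obtained from it by halving one or more times. Given $z\in\R^{2d}$, the block $[a:b]$ \emph{turns} if
\[
p_a^\top(q_b-q_a)<0\quad\text{or}\quad p_b^\top(q_b-q_a)<0 .
\]
A block is \emph{admissible} if none of its sub-blocks turns; the block itself may turn. Blocks of length two are admissible, and so are the sub-blocks of an admissible block.

Given $z$ and a starting index $a\in\Z$, set $I=\{a\}$ and $J=a$. Repeat the following steps, with fresh randomness, as long as $|I|<T$.
\begin{enumerate}[label=(\arabic*)]
\item Toss a fair coin to choose $I'$ among the two blocks of length $|I|$ adjacent to $I$.
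\item If $I\cup I'$ is not admissible, stop.
\item With probability $\min\{1,w(I')/w(I)\}$, resample $J$ from the law $(w_j/w(I'))_{j\in I'}$.
\item Replace $I$ by $I\cup I'$.
\end{enumerate}
Let $\Pk_z(a,b)$ be the probability that the final value of $J$ is $b$. It is a Borel function of $z$, it vanishes when $|a-b|\geq T$, and relabeling the trajectory gives
\begin{equation}\label{eq:shift}
\Pk_{\Phi^j(z)}(a,b)=\Pk_z(a+j,b+j).
\end{equation}
From a position $x$, NUTS draws $p\sim\rho$, runs this loop with $z=(x,p)$ and $a=0$, and moves to $q_J$. Its transition kernel is
\begin{equation}\label{eq:kernel}
\K(x,\ms A)=\sum_{j}\int\rho(p)\,\Pk_{(x,p)}(0,j)\,\one_{\ms A}(q_j(x,p))\,\dd p .
\end{equation}
This is the kernel denoted by $\K_h^{\ms U}$ in \cite[Section 3]{DGKSV}.

\subsection{The index selection kernel}

For an admissible block $I$, let $s(I)$ be the probability that the loop, continued from the current block $I$, performs no further resampling. It depends on $z$ and $I$, but not on the starting index or on the current value of $J$.

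\begin{lemma}\label{lem:formula}
For $z\in\R^{2d}$ and $a\neq b$,
\begin{equation}\label{eq:formula}
\Pk_z(a,b)=w_b\sum_I\frac{s(I)}{|I|\max\{w(I^-),w(I^+)\}},
\end{equation}
where $I$ runs over the admissible blocks having $a$ in one half and $b$ in the other. Consequently $\K$ is reversible with respect to $\pi$, and $\pi$ is invariant for $\K$.
\end{lemma}

\begin{proof}
Decompose the event $\{J=b\}$ according to the block $I$ formed in the round of the last resampling. It is admissible, with one half $I_a$ containing $a$ and the other half $I_b$ containing $b$. Exactly one sequence of $\log_2|I|$ coin tosses builds such a block from $\{a\}$, and all the intermediate blocks are admissible. So $I$ is formed with probability $1/|I|$. Given this, $J$ is resampled to $b$ in that round with probability
\[
\min\Big\{1,\frac{w(I_b)}{w(I_a)}\Big\}\frac{w_b}{w(I_b)}=\frac{w_b}{\max\{w(I_a),w(I_b)\}},
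\]
and is then left unchanged with probability $s(I)$. This proves \eqref{eq:formula}.

The sum in \eqref{eq:formula} is symmetric in $a$ and $b$, so $w_a\Pk_z(a,b)=w_b\Pk_z(b,a)$. For Borel $f\geq0$,
\begin{equation}\label{eq:joint}
\iint\pi(\dd x)\K(x,\dd y)f(x,y)=\sum_j\int w_0\,\Pk_z(0,j)f(q_0,q_j)\,\dd z .
\end{equation}
In the $j$-th integral, substitute $\Phi^{-j}(z)$ for $z$. By \eqref{eq:shift}, the integrand becomes
\[
w_{-j}\Pk_z(-j,0)f(q_{-j},q_0)=w_0\Pk_z(0,-j)f(q_{-j},q_0).
\]
Summing over $j$ shows that \eqref{eq:joint} is unchanged when the arguments of $f$ are exchanged.
\end{proof}

The lower bounds we need are expressed with the positive continuous function
\[
c(z)=\frac{\min_{|j|\le T}w_j}{2T\,w([-T:T])}.
\]

\begin{lemma}\label{lem:moves}
For every $z\in\R^{2d}$, at least one of the following holds:
\begin{enumerate}[label=\textup{(\Alph*)}]
\item\label{A} $\Pk_z(0,1)\geq c(z)$;
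\item\label{B} for some $j\in[2:T-2]$, we have $\Pk_z(a,b)\geq c(z)$ for all $a\in\{0,1\}$ and $b\in\{j,j+1\}$.
\end{enumerate}
Moreover, \ref{A} holds if $\{0,1\}$ turns, and also if no block contained in $[-T:T]$ turns.
\end{lemma}

\begin{proof}
Call an admissible block $I\subset[-T:T]$ \emph{terminal} if $|I|=T$ or if doubling it to the right gives a block that is not admissible. Then $s(I)\geq1/2$, so \eqref{eq:formula} gives $\Pk_z(a,b)\geq c(z)$ whenever $a$ and $b$ lie in different halves of $I$.

The longest admissible block of the form $[0:\ell-1]$ is terminal, and $\ell\geq2$. This gives \ref{A} if $\ell=2$, and \ref{B} with $j=\ell/2$ otherwise. If $\{0,1\}$ turns, then $\ell=2$. If no block in $[-T:T]$ turns, then $[1-T/2:T/2]$ is terminal and has $0$ and $1$ in different halves.
\end{proof}

\section{Ergodicity}\label{sec:ergo}

We use the same terminology as \cite{DGKSV}. A set $\ms A$ is \emph{accessible} if $\sum_{n\geq0}\K^n(x,\ms A)>0$ for all $x\in\R^d$; applying $\K$ once shows that the sum may equally start at $n=1$. We call $\Leb$ an \emph{irreducibility measure} if every set of positive Lebesgue measure is accessible. A set $\ms C$ is \emph{small} if there are $n\geq1$ and a nonzero measure $\nu$ with $\K^n(x,\cdot)\geq\nu$ for all $x\in\ms C$. The kernel is \emph{irreducible} if it has an accessible small set $\ms C$. It is then \emph{aperiodic} if the integers $n\ge1$ with $\inf_{x\in\ms C}\K^n(x,\ms C)>0$ have greatest common divisor one.

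\begin{theorem}\label{thm:main}
Assume \Hone, and let $h>0$ and $\Km\geq1$ be arbitrary.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{i} The kernel $\K$ is irreducible and aperiodic, $\Leb$ is an irreducibility measure, and all compact subsets of $\R^d$ are small.
\item\label{ii} The kernel $\K$ is positive recurrent, its invariant probability is $\pi$, and
\[
\lim_{n\to\infty}\|\K^n(x,\cdot)-\pi\|_{\mathrm{TV}}=0\qquad\text{for $\pi$-almost every $x$.}
\]
\end{enumerate}
\end{theorem}

In \cite[Theorem 8]{DGKSV}, these conclusions are obtained when, in addition to \Hone, the gradient $\nabla U$ is $\mathtt L$-Lipschitz and one of the following holds:
\begin{itemize}
\item $(1+\eta+\eta^2/2+\eta^3/4)^{T}<5/4$, where $\eta=h\sqrt{\mathtt L}$;
\item $U$ is real analytic and $\nabla^2U(x)\to0$ as $|x|\to\infty$;
\item $\pi$ is Gaussian and $h$ lies outside a countable set.
\end{itemize}
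Theorem~\ref{thm:main} contains all three cases and shows that the countable set can be taken empty.

We deduce it from one global and one local statement. A set $\ms D$ is \emph{absorbing} if $\K(x,\ms D)=1$ for all $x\in\ms D$.

\begin{proposition}\label{prop:global}
Assume \Hone. Every absorbing set is null or conull.
\end{proposition}

Let $\ms N=\{x:\nabla U(x)\neq0\}$. This open set is nonempty because $e^{-U}$ is integrable. Call an open set $\ms W$ \emph{regular} if there are $\varepsilon>0$ and a ball $\ms B$ such that
\begin{equation}\label{eq:regular}
\K(x,\cdot)\geq\varepsilon\,\Leb(\cdot\cap\ms B)\qquad\text{for all }x\in\ms W.
\end{equation}

\begin{proposition}\label{prop:local}
Assume \Hone, and let $x\in\R^d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{it:a} If $x\in\ms N$, then $x$ has a regular neighborhood, and $\K(x,\ms O)>0$ for every open $\ms O\ni x$.
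\item\label{it:b} If $x\notin\ms N$, then $x$ has a neighborhood $\ms W$ that either is regular or satisfies $\inf_{x'\in\ms W}\K(x',\ms L)>0$ for some compact $\ms L\subset\ms N$.
\end{enumerate}
\end{proposition}

The two propositions and the theorem are proved in Appendix~\ref{app}.

\begin{remark}
The geometric ergodicity result \cite[Theorem 16]{DGKSV} uses the condition \cite[\textbf{H}5]{DGKSV} only to obtain the conclusions of Theorem~\ref{thm:main}, so that condition can be dropped from it. The drift estimates behind that result are a separate matter, and we do not reprove them. Nor do we track the number of steps in the minorization on a compact set; under \cite[\textbf{H}5]{DGKSV}, the auxiliary result \cite[Theorem 13]{DGKSV} gives three.
\end{remark}

\appendix
\section{Proofs of Section~\ref{sec:ergo}}\label{app}

\subsection{Proof of Proposition~\ref{prop:global}}

Let $\ms D$ be absorbing. The measure $\pi(\dd x)\K(x,\dd y)$ gives no mass to $\ms D\times\ms D^{\mathrm c}$ and hence, by reversibility, none to $\ms D^{\mathrm c}\times\ms D$. Taking $f(x,y)=|\one_{\ms D}(x)-\one_{\ms D}(y)|$ in \eqref{eq:joint}, we find that for almost every $z$ and all $j$,
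\[
\Pk_z(0,j)>0\ \Longrightarrow\ \one_{\ms D}(q_j)=\one_{\ms D}(q_0).
\]
Since $\Phi$ preserves Lebesgue measure, this also holds at $\Phi(z)$ for almost every $z$. By \eqref{eq:shift}, that is, for all $j$,
\[
\Pk_z(1,j)>0\ \Longrightarrow\ \one_{\ms D}(q_j)=\one_{\ms D}(q_1).
\]
In both cases of Lemma~\ref{lem:moves} we conclude that $\one_{\ms D}(q_1)=\one_{\ms D}(q_0)$, for almost every $z$. By Fubini's theorem, there is a $q_0$ for which this equality holds for almost every $p_0$. As $p_0\mapsto q_1$ is an affine bijection, $\one_{\ms D}$ is almost everywhere constant.\qed

\subsection{Proof of Proposition~\ref{prop:local}}

We begin with an observation:
\begin{itemize}
\item[$(*)$] If \ref{A} holds for all $z$ near $(x,p)$, then \eqref{eq:regular} holds for some ball $\ms W$ centered at $x$ and some ball $\ms B$ centered at $q_1(x,p)$.
\end{itemize}
Indeed, the momentum leading from $x'$ to $y$ in one leapfrog step is the continuous function $\bar p(x',y)=(y-x')/h+(h/2)\nabla U(x')$. Take $\ms W$ and $\ms B$ so small that \ref{A} holds at $(x',\bar p(x',y))$ for all $(x',y)\in\ms W\times\ms B$. Keeping only the term $j=1$ in \eqref{eq:kernel} gives
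\[
\K(x',\ms A)\geq h^{-d}\int_{\ms A\cap\ms B}\rho(\bar p(x',y))\,c(x',\bar p(x',y))\,\dd y,\qquad x'\in\ms W.
\]
The integrand is positive and continuous on $\R^{2d}$, hence bounded away from zero on $\ms W\times\ms B$.

\medskip\noindent\ref{it:a}
Let $x\in\ms N$ and $t\in(0,1)$, and take $p=(1-t)(h/2)\nabla U(x)$. Then $q_1-x=-t(h^2/2)\nabla U(x)$, so $p^\top(q_1-x)<0$. Thus $\{0,1\}$ turns for all $z$ near $(x,p)$, and Lemma~\ref{lem:moves} and $(*)$ give a regular neighborhood of $x$. Given an open $\ms O\ni x$, choose $t$ so small that $q_1\in\ms O$. Then $\K(x,\ms O)\geq\varepsilon\,\Leb(\ms O\cap\ms B)>0$.

\medskip\noindent\ref{it:b}
Let $\nabla U(x)=0$, put $M=\nabla^2U(x)$, and fix a unit vector $v$. The point $(x,0)$ is fixed by $\Phi$, and the differential of $\Phi$ there is the leapfrog map of the potential $u\mapsto u^\top Mu/2$. Let $(u_j,v_j)_{j\in\Z}$ be the orbit of $(0,v)$ under this linear map. By the chain rule, the trajectory of $z=(x,tv)$ satisfies, for $|j|\le T$ and as $t\to0$,
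\[
q_j=x+tu_j+o(t),\qquad p_j=tv_j+o(t),\qquad\nabla U(q_j)=tMu_j+o(t).
\]

\textbf{If $Mv=0$.} Then $(u_j,v_j)=(jhv,v)$. For $i,a,b\in[-T:T]$ with $a<b$,
\[
p_i^\top(q_b-q_a)=h(b-a)t^2+o(t^2).
\]
Fix $t>0$ so small that these finitely many numbers are positive. They remain positive for $z$ near $(x,tv)$, so for such $z$ no block in $[-T:T]$ turns. Lemma~\ref{lem:moves} and $(*)$ give a regular neighborhood of $x$.

\textbf{If $Mv\neq0$.} By \eqref{eq:verlet} for the quadratic potential, the vectors $g_j=Mu_j$ satisfy
\[
g_{j+1}+g_{j-1}=2g_j-h^2Mg_j,\qquad g_1=hMv\neq0 .
\]
If two consecutive $g_j$ vanished, all of them would. So $E=\{j\in[1:T]:g_j\neq0\}$ contains $1$ and at least one of any two consecutive elements of $[1:T]$. By Lemma~\ref{lem:moves},
\[
\sum_{j\in E}\Pk_z(0,j)\geq c(z)\qquad\text{for every }z\in\R^{2d}.
\]
Fix $t>0$ so small that $q_j(x,tv)\in\ms N$ for all $j\in E$. By continuity, there are compact neighborhoods $\ms W$ of $x$ and $\ms V$ of $tv$ such that the compact set $\ms L=\bigcup_{j\in E}q_j(\ms W\times\ms V)$ lies in $\ms N$. For all $x'\in\ms W$, \eqref{eq:kernel} now gives $\K(x',\ms L)\geq(\min_{\ms W\times\ms V}c)\int_{\ms V}\rho(p)\,\dd p>0$.\qed

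\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Irreducibility.} Let $\Leb(\ms A)>0$ and
\[
\ms D=\{x:\K^n(x,\ms A)=0\text{ for all }n\geq0\}.
\]
The identity $\K^{n+1}(x,\ms A)=\int\K(x,\dd y)\K^n(y,\ms A)$ shows that $\ms D$ is absorbing. It is disjoint from $\ms A$, so it is null by Proposition~\ref{prop:global}. A point $x$ with a regular neighborhood therefore has $\K(x,\ms D^{\mathrm c})>0$, and is not in $\ms D$. In particular $\ms N\subset\ms D^{\mathrm c}$, by Proposition~\ref{prop:local}\ref{it:a}. A point $x$ with no regular neighborhood has $\K(x,\ms N)>0$ by Proposition~\ref{prop:local}\ref{it:b}, so it is not in $\ms D$ either. Hence $\ms D$ is empty, and $\Leb$ is an irreducibility measure.

Fix a nonempty regular set $\ms C\subset\ms N$. It is small and accessible, so $\K$ is irreducible.

\medskip\noindent\textbf{Aperiodicity and small sets.} Let $\mathcal F$ be the family of sets $\ms S$ such that
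\[
\inf_{x\in\ms S}\K^n(x,\ms C)>0\qquad\text{for all sufficiently large }n.
\]
Every regular set $\ms W$ belongs to $\mathcal F$. Indeed, let $\nu$ be the measure on the right of \eqref{eq:regular}. Since $\ms C$ is accessible, $\nu\K^n(\ms C)>0$ for some $n$. This inequality passes from $n$ to $n+1$, because $\K(y,\ms C)>0$ for all $y\in\ms C$ by Proposition~\ref{prop:local}\ref{it:a}. Finally, $\K^{n+1}(x,\ms C)\geq\nu\K^n(\ms C)$ for $x\in\ms W$. In particular $\ms C\in\mathcal F$, so $\K$ is aperiodic.

The family $\mathcal F$ is closed under taking subsets and finite unions. By Proposition~\ref{prop:local}\ref{it:a}, it thus contains every compact $\ms L\subset\ms N$. The inequality
\[
\K^{n+1}(x,\ms C)\geq\K(x,\ms L)\inf_{y\in\ms L}\K^n(y,\ms C)
\]
then shows that it contains the neighborhoods given by Proposition~\ref{prop:local}\ref{it:b}. So every point has a neighborhood in $\mathcal F$, and every compact set $\ms S$ belongs to $\mathcal F$. If $\nu_{\ms C}$ denotes the measure in \eqref{eq:regular} for $\ms C$, then
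\[
\K^{n+1}(x,\cdot)\geq\Big(\inf_{y\in\ms S}\K^n(y,\ms C)\Big)\nu_{\ms C},\qquad x\in\ms S,
\]
and taking $n$ large shows that $\ms S$ is small. This proves \ref{i}.

\medskip\noindent\textbf{Convergence.} We use the following classical theorem \cite[Proposition 10.1.1 and Theorem 13.3.4]{MT}; see also \cite[Theorem 1]{tierney}. An irreducible aperiodic Markov kernel on $\R^d$ with an invariant probability $\pi$ is positive recurrent, and its $n$-step law converges to $\pi$ in total variation from $\pi$-almost every starting point. Together with \ref{i} and Lemma~\ref{lem:formula}, this gives \ref{ii}.\qed

\end{document}
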